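\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Three-File, Three-User Coded Caching: A Sharper Outer Bound for All Codes,\\ and the Exact Tradeoff under Linear Delivery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The memory-rate tradeoff of coded caching is studied for $N=3$ files and $K=3$ users. Four inequalities are proved for arbitrary codes. They strictly improve the best published outer bound, including its non-Shannon part, at every cache size $13/21<M<1$, and they show that $(1,1)$ is the only achievable point on the line $M+R=2$. When delivery is linear and decoding is exact, the tradeoff is determined completely, with no restriction on the placement. For unrestricted codes a gap remains when $1/2<M<1$.
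\end{abstract}

\section{Introduction}

In the caching problem of Maddah-Ali and Niesen \cite{MN}, a server holds $N$ files, and each of $K$ users fills a cache of size $M$ before the demands are known. One multicast message of rate $R$ must then allow every user to recover the file it requests. The optimal tradeoff between $M$ and $R$ was found in \cite{MN} for $N=K=2$, but it is still unknown for $N=K=3$.

For this case, Tian \cite{TianNote} improved the cut-set bound by a computational method. He later strengthened the result \cite{Tian18} to
\begin{align}
3M+R\geq 3,\quad 6M+3R\geq 8,\quad M+R\geq 2,\quad 2M+3R\geq 5,\quad M+3R\geq 3. \label{eqn:known}
\end{align}
The codes in \cite{MN,CFL,GV} meet (\ref{eqn:known}) for $M\leq 1/2$ and for $M\geq 1$. Cao and Xu \cite{CaoXu} settled the remaining range for codes that are linear in both phases. The region of such codes is described exactly by (\ref{eqn:known}) together with
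\begin{align}
10M+6R\geq 15,\qquad 5M+4R\geq 9. \label{eqn:linear}
\end{align}
For arbitrary codes they obtained the further inequality
\begin{align}
41M+31R\geq 69, \label{eqn:caoxu}
\end{align}
which improves on (\ref{eqn:known}) for $41/63<M<7/10$. Recently Tuninetti \cite{Tuninetti} solved the problem for row-wise placements, in which different caches are computed from disjoint parts of the files. That work still records (\ref{eqn:caoxu}) as the best general bound at $M=2/3$.

These results leave two possibilities open. A nonlinear code might meet the bound $M+R\geq2$ of \cite{TianNote} on most of the interval $[2/3,1]$. Also, nonlinear caches might beat (\ref{eqn:linear}) even when the server sends only linear combinations of the files. In this note we exclude both. The proofs are short enough to be checked by hand.

\section{A Sharper Outer Bound for Three Files and Three Users}
\label{sec:main}

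The files $A,B,C$ are independent and uniform, and entropies are normalized so that each file has entropy $1$. The cache of user $k$ is $Z_k$, $k=1,2,3$. A message is indexed by the files that users $1,2,3$ request; for example, $X_{AAB}$ is sent when users $1$ and $2$ request $A$ and user $3$ requests $B$. Caches and messages are functions of the files, with entropies at most $M$ and $R$, respectively. Each requested file is a function of the user's cache and the message.

\begin{theorem}
\label{thm:main}
For $N=K=3$, every caching code satisfies
\begin{align}
33M+20R\geq 49,&\qquad 66M+60R\geq 125,\nonumber\\
440M+411R\geq 848,&\qquad 31M+30R\geq 61. \label{eqn:new}
\end{align}
\end{theorem}

In the order listed, these inequalities form the boundary of the outer bound on the intervals $[\frac{13}{21},\frac23]$, $[\frac23,\frac{15}{22}]$, $[\frac{15}{22},\frac{41}{51}]$ and $[\frac{41}{51},1]$. Adding the first two with weights $69/110$ and $203/660$ gives
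\[
41M+31R\geq 69+\tfrac{11}{60},
\]
so (\ref{eqn:caoxu}) is nowhere tight. The new bound is strictly stronger than (\ref{eqn:known}) and (\ref{eqn:caoxu}) combined throughout $13/21<M<1$; see Table \ref{tab:values}. The last inequality in (\ref{eqn:new}) passes through the achievable point $(1,1)$. Together with $2M+3R\geq5$, it determines exactly where the bound $M+R\geq 2$ is attained.

\begin{corollary}
The only achievable pair with $M+R=2$ is $(M,R)=(1,1)$.
\end{corollary}

\begin{table}[ht]
\centering
\caption{Bounds on the optimal rate of arbitrary codes, rounded to four decimals.}
\label{tab:values}
\begin{tabular}{|c|c|c|c|}
\hline
$M$ & From (\ref{eqn:known}) and (\ref{eqn:caoxu}) & Theorem \ref{thm:main} & Achievable \cite{CaoXu}\\ \hline
$13/20$ & $1.3667$ & $1.3775$ & $1.4375$\\
$2/3$   & $1.3441$ & $1.3500$ & $1.4167$\\
$3/4$   & $1.2500$ & $1.2603$ & $1.3125$\\
$9/10$  & $1.1000$ & $1.1033$ & $1.1250$\\ \hline
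\end{tabular}
\end{table}

Theorem \ref{thm:main} also holds when the error probability vanishes as the files grow. To see this, append to each message, for each user, a blank if that user decodes correctly and the requested file otherwise. Decoding becomes exact, and the normalized entropy added tends to zero.

We say that a code has \emph{linear delivery} if the files are vectors over a finite field and every message is a linear function of them. Its caches and decoders may be arbitrary.

\begin{theorem}
\label{thm:delivery}
For $N=K=3$, every code with linear delivery and exact decoding satisfies (\ref{eqn:linear}). Consequently, for $0\leq M\leq 3$ the optimal rate of such codes is
\begin{align*}
\max\left\{3-3M,\ \frac{8-6M}{3},\ \frac{15-10M}{6},\ \frac{9-5M}{4},\ \frac{5-2M}{3},\ \frac{3-M}{3}\right\}.
\end{align*}
\end{theorem}

The second assertion follows from the first, from (\ref{eqn:known}), and from the achievability of this curve by linear codes \cite[Theorem 1]{CaoXu}.

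\section{Symmetry and Elementary Relations}
\label{sec:symmetry}

We use the symmetry reduction of \cite{TianNote,Tian18}. Apply the given code to $36$ independent libraries, once for each relabeling of the users and of the files. The combined code has the same $(M,R)$, and it has linear delivery if the original one does. Its joint entropies are invariant under permuting users or files, with the messages relabeled accordingly. From now on the code is assumed to have this symmetry.

Write $X=X_{ABC}$ and $D=X_{AAB}$. With the terms in Table \ref{tab:terms}, define
\begin{align*}
\delta=M+R-2,\qquad c=s_2+v-1.
\end{align*}
A cache and a message have joint entropy at most $2+\delta$. Their joint entropy given the file they decode is therefore at most $1+\delta$. We use this fact repeatedly.

\begin{table}[ht]
\centering
\caption{Notation for the conditional entropies.}
\label{tab:terms}
\begin{tabular}{|c|l||c|l|}
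\hline
$s_1$ & $H(Z_1|A)$ & $u$ & $H(Z_1,X|A,B)$\\
$s_2$ & $H(Z_1|A,B)$ & $v$ & $H(Z_1,Z_2,X|A,B)$\\
$t_1$ & $H(Z_1,Z_2|A)$ & $d$ & $H(D|A)$\\
$t_2$ & $H(Z_1,Z_2|A,B)$ & $e$ & $H(D|A,B)$\\
$t_3$ & $H(Z_1,Z_2,Z_3|A,B)$ & $q$ & $H(Z_3,D|A,B)$\\
$h$ & $H(Z_1|A,X)$ & $w$ & $H(D|A,Z_1,Z_2)$\\ \hline
\end{tabular}
\end{table}

\begin{lemma}
\label{lem:distinct}
The following relations hold:
\begin{gather}
u\leq v\leq u+h,\qquad u+v\geq 1+s_2, \label{eqn:uv}\\
t_1\geq s_1+v-\delta,\qquad v-\delta\leq s_1\leq M, \label{eqn:t1}\\
t_2\leq v-1+t_3\leq v, \label{eqn:t2}\\
0\leq c\leq 3v-2\leq 3M+3\delta-2, \label{eqn:c}\\
I(B;X)\geq 1-M+h, \label{eqn:BX}\\
I(B;X|A,Z_1)=I(B;X|C,Z_3)\leq 1+\delta-s_1+s_2-u, \label{eqn:leak}\\
I(X;Z_1|B)=I(X;Z_1|C)\leq s_1+\delta-u-h, \label{eqn:XZ}\\
I(A;B|C,Z_1)=2s_2-s_1,\qquad I(A;B|Z_1)\geq 2s_1-s_2-M. \label{eqn:files}
\end{gather}
\end{lemma}

\begin{proof}
We have $v-u=H(Z_2|Z_1,X,A,B)\leq H(Z_2|B,X)=h$. By symmetry $H(Z_1,X_{ACB}|A,B)=u$. Since $(Z_2,X_{ACB})$ determines $C$, submodularity gives
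\[
u+v\geq H(Z_1,Z_2,X,X_{ACB}|A,B)+H(Z_1|A,B)=1+s_2 .
\]
This proves (\ref{eqn:uv}). Next,
\[
1+v-t_1=H(X|Z_1,Z_2,A)\leq H(X|Z_1,A)\leq 1+\delta-s_1 ,
\]
and together with $t_1\leq 2s_1$ this gives (\ref{eqn:t1}). Relation (\ref{eqn:t2}) follows from
\[
v-t_2=H(X|Z_1,Z_2,A,B)\geq H(X|Z_1,Z_2,Z_3,A,B)=1-t_3 .
\]
Since $t_3\leq t_2+s_2$, this also shows $c\geq0$. The upper bounds in (\ref{eqn:c}) follow from $s_2\leq 2v-1$ and $v\leq M+\delta$.

For (\ref{eqn:BX}), note that $H(B|X)+h=H(Z_2|X)\leq M$. The equalities in (\ref{eqn:leak}) and (\ref{eqn:XZ}) hold by symmetry, and the inequalities follow from
\begin{align*}
I(B;X|A,Z_1)&=\big(H(Z_1,X|A)-s_1\big)-(u-s_2),\\
I(X;Z_1|B)&=s_1+\big(H(Z_2,X|B)-h\big)-(1+u).
\end{align*}
Finally, (\ref{eqn:files}) follows by expanding into joint entropies, because $Z_1$ together with one, two or three files has entropy $1+s_1$, $2+s_2$ or $3$, respectively.
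\end{proof}

\begin{lemma}
\label{lem:repeated}
The message $D$ satisfies
\begin{gather}
d\geq 1+s_2-s_1,\qquad 0\leq w\leq 3\delta-c,\qquad e\leq 3\delta, \label{eqn:dwe}\\
I(B;X|A,D)\leq 2\delta,\qquad I(D;C,Z_3|A)=d+s_2-1. \label{eqn:Dinfo}
\end{gather}
\end{lemma}

\begin{proof}
User $3$ decodes $B$ from $D$, so
\begin{align}
d+s_1\geq H(Z_3,D|A)=1+q. \label{eqn:dq}
\end{align}
Users $1$ and $2$ both decode $A$, so
\[
w+t_1+d=H(Z_1,Z_2,D|A)+H(D|A)\leq H(Z_1,D|A)+H(Z_2,D|A)\leq 2+2\delta .
\]
Substituting (\ref{eqn:t1}) and (\ref{eqn:dq}) yields
\begin{align}
w+q+v-1\leq 3\delta. \label{eqn:wq}
\end{align}
As $q\geq s_2$, the bounds on $d$ and $w$ follow. By (\ref{eqn:t2}) and (\ref{eqn:wq}),
\begin{align*}
e&\leq H(Z_1,Z_2,D|A,B)-H(Z_1,Z_2|A,B,D,Z_3)\\
&\leq (t_2+w)-(t_3-q)\leq w+q+v-1\leq 3\delta .
\end{align*}
Since $(Z_3,X)$ determines $C$, we have $H(X|A,B,D,Z_3)=1-q$. Hence, by (\ref{eqn:dq}),
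\begin{align*}
I(B;X|A,D)&\leq H(Z_1,X|A,D)-H(Z_1,X|A,B,D)\\
&\leq H(Z_1|A,D)+H(X|A,Z_1)-H(X|A,B,D,Z_3)\\
&\leq (1+\delta-d)+(1+\delta-s_1)-(1-q)\leq 2\delta .
\end{align*}
The last claim holds because $(Z_3,D)$ determines $B$, so that $H(D|A,C,Z_3)=1-s_2$.
\end{proof}

\section{From Auxiliary Copies to the Outer Bound}
\label{sec:copies}

Two linear functions always have a common part whose entropy equals their mutual information \cite{HRSV}. This is the property exploited in \cite{CaoXu}. For arbitrary functions we use instead the copy construction of Zhang and Yeung \cite{ZY}; see also \cite{DFZ}. Letting a copy play the role of a common part, at the price of some conditional mutual informations, is the mechanism behind the inequalities of Makarychev, Makarychev, Romashchenko and Vereshchagin \cite{MMRV}. What is specific to this note is the choice of the copies and the estimation of that price.

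Let $T$ be a function of the files, and let $Y$ be a finite random variable jointly distributed with $T$. A \emph{copy of $Y$ over $T$} is a variable $G$ such that $(G,T)$ has the distribution of $(Y,T)$, and $G$ is independent of $(A,B,C)$ given $T$. It is obtained by sampling afresh from the conditional distribution of $Y$ given $T$. For a function $S$ of the files, put
\[
g(S)=I(G;T|S)=H(G|S)-H(G|T).
\]
Then $g$ is nonnegative, and it does not increase when variables are added to $S$. For functions $S,U,U'$ of the files,
\begin{align}
g(S)+g(S,U,U')\leq g(S,U)+g(S,U')+I(U;U'|S), \label{eqn:rule}
\end{align}
because the right side minus the left side equals $I(U;U'|S,G)$. No symmetry is assumed for entropies that involve $G$.

\subsection{A lower bound on $c$}

\begin{lemma}
\label{lem:common}
Every finite random variable $Y$ jointly distributed with $(X,B)$ satisfies
\begin{align}
2I(Y;X)+2I(Y;B)-3I(Y;X,B)\leq 1+2\delta+3s_2-s_1-2u-h. \label{eqn:common}
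\end{align}
\end{lemma}

\begin{proof}
Let $G$ be a copy of $Y$ over $T=(X,B)$. Rule (\ref{eqn:rule}), with the monotonicity and nonnegativity of $g$, gives
\begin{align*}
g(\emptyset)+g(B,C)&\leq g(B)+g(C),\\
g(C)&\leq g(X)+g(C,Z_1)+I(X;Z_1|C),\\
g(C,Z_1)&\leq g(A,Z_1)+g(B,C)+I(A;B|C,Z_1),\\
g(A,Z_1)&\leq g(X)+g(B)+I(B;X|A,Z_1).
\end{align*}
The sum of the four lines is
\[
g(\emptyset)-2g(X)-2g(B)\leq I(X;Z_1|C)+I(A;B|C,Z_1)+I(B;X|A,Z_1).
\]
The left side equals that of (\ref{eqn:common}). The right side is bounded by (\ref{eqn:leak}), (\ref{eqn:XZ}) and (\ref{eqn:files}).
\end{proof}

\begin{lemma}
\label{lem:lower}
$11c+27\delta+6M\geq 5$.
\end{lemma}

\begin{proof}
Let $E$ be a copy of $C$ over $(A,B,Z_1)$, and apply Lemma \ref{lem:common} to $Y=(Z_1,E)$. By the chain rule, the left side of (\ref{eqn:common}) is the sum of two parts. The first is
\begin{align*}
2I(Z_1;X)+2I(Z_1;B)-3I(Z_1;X,B)&\geq -I(Z_1;B)-3I(Z_1;X|B)\\
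&\geq -(M-s_1)-3(s_1+\delta-u-h),
\end{align*}
where we used (\ref{eqn:XZ}). The second is
\begin{align*}
&2I(E;X|Z_1)+2I(E;B|Z_1)-3I(E;X,B|Z_1)\\
&\qquad\stackrel{(a)}{\geq} 2I(E;A|Z_1)+2I(E;B|Z_1)-3I(E;A,B|Z_1)\\
&\qquad\stackrel{(b)}{=} 2I(C;A|Z_1)+2I(C;B|Z_1)-3I(C;A,B|Z_1)\\
&\qquad\stackrel{(c)}{=} I(A;B|Z_1)-3I(A;B|C,Z_1)\\
&\qquad\stackrel{(d)}{\geq} 5s_1-7s_2-M .
\end{align*}
Step (a) holds because $(Z_1,X)$ determines $A$, and $E$ is independent of $X$ given $(A,B,Z_1)$. Step (b) is the definition of a copy, (c) uses the chain rule and the symmetry among the files, and (d) is (\ref{eqn:files}).

Substituting both parts into (\ref{eqn:common}) gives
\[
4s_1+5u+4h\leq 1+2M+5\delta+10s_2 .
\]
By (\ref{eqn:uv}) and (\ref{eqn:t1}), the left side is at least $4(v-\delta)+4v+(1+s_2-v)$. Hence $7v\leq 2M+9\delta+9s_2$, or equivalently
\[
16v\leq 9+9c+9\delta+2M .
\]
The lemma follows because $3v\geq 2+c$ by (\ref{eqn:c}).
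\end{proof}

\subsection{An upper bound on $c$}

The next inequality holds with equality for the code of \cite{MN} at $(1,1)$. It compares $X$ with the two messages $D=X_{AAB}$ and $D'=X_{CCB}$. When $\delta$ is small, the pairs $(A,D)$ and $(C,D')$ carry almost the same information about $B$, and they are almost independent given $B$. A copy of one of them therefore behaves like a part of the file $B$.

\begin{lemma}
\label{lem:upper}
$1-M+3c\leq 30\delta$.
\end{lemma}

\begin{proof}
Put $V=(A,D)$ and $V'=(C,D')$, and let $G$ be a copy of $V'$ over $T=(B,V)$. Rule (\ref{eqn:rule}), with the monotonicity and nonnegativity of $g$, gives
\begin{align*}
g(\emptyset)+g(A,B)&\leq g(A)+g(B),\\
g(A)&\leq g(V)+g(C,Z_3)+I(D;C,Z_3|A),\\
g(C,Z_3)&\leq g(X)+g(B)+I(B;X|C,Z_3),\\
g(X)&\leq g(B)+g(V)+I(B;V|X).
\end{align*}
After these lines are added, the remaining values of $g$ depend only on the distribution of $(G,B,V)$. They can therefore be evaluated with $V'$ in place of $G$. Using the symmetry that exchanges $A$ and $C$, we find
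\begin{align*}
g(A,B)&=I(C,D';D|A,B)=e,\\
g(B)&=I(C,D';A|B)+g(A,B)=H(D'|B,C)+e=2e,\\
g(\emptyset)&=I(V';B)+g(B)=I(V;B)+2e,\\
g(V)&=I(B;V'|V).
\end{align*}
Since $I(B;V)-I(B;V|X)=I(B;X)-I(B;X|V)$, the sum of the four lines reads
\begin{align}
I(B;X)\leq I(B;X|V)+I(B;X|C,Z_3)+I(D;C,Z_3|A)+3e+2I(B;V'|V). \label{eqn:second}
\end{align}

To bound the last term, observe that $H(B|V)=1+e-d$, while
\begin{align*}
H(B|V,V')&\geq H(B|A,C,Z_1,Z_2)-H(D,D'|A,C,Z_1,Z_2)\\
&\geq 1-t_2-2w\geq 1-v-2w .
\end{align*}
Thus $I(B;V'|V)\leq e-d+v+2w$. We can now write
\begin{align*}
1-M+h&\stackrel{(a)}{\leq} 2\delta+(1+\delta-s_1+s_2-u)+(d+s_2-1)+3e+2(e-d+v+2w)\\
&=3\delta+2s_2-s_1-d+2v-u+5e+4w\\
&\stackrel{(b)}{\leq} 3\delta+c+(v-u)+5e+4w\\
&\stackrel{(c)}{\leq} 30\delta-3c+h .
\end{align*}
Step (a) is (\ref{eqn:second}) combined with (\ref{eqn:BX}), (\ref{eqn:leak}) and (\ref{eqn:Dinfo}). Step (b) uses the bound on $d$ in (\ref{eqn:dwe}). Step (c) uses $v-u\leq h$ and the bounds on $e$ and $w$ in (\ref{eqn:dwe}).
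\end{proof}

\subsection{Eliminating $c$}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Relations (\ref{eqn:c}) and (\ref{eqn:dwe}) and Lemma \ref{lem:upper} provide three upper bounds:
\[
c\leq 3M+3\delta-2,\qquad c\leq 3\delta,\qquad c\leq 10\delta-\frac{1-M}{3}.
\]
Substituting them in turn into Lemma \ref{lem:lower} gives
\[
13M+20\delta\geq 9,\qquad 6M+60\delta\geq5,\qquad 29M+411\delta\geq 26 .
\]
Lemma \ref{lem:upper} with $c\geq0$ gives $M+30\delta\geq1$. Since $\delta=M+R-2$, these are the four inequalities in (\ref{eqn:new}).
\end{proof}

\section{The Case of Linear Delivery}
\label{sec:delivery}

When a message is linear, its \emph{common part} with a file consists of the linear combinations of the message symbols that involve that file only. It is a function of the message and also of the file. By the rank--nullity theorem, its entropy equals their mutual information, so the message and the file are independent given it. The proof below never takes a common part with a cache, which is why the placement can be arbitrary.

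\begin{proof}[Proof of Theorem \ref{thm:delivery}]
Apply Lemma \ref{lem:common} to the common part $Y$ of $X$ and $B$. The left side of (\ref{eqn:common}) is then $I(B;X)$, so (\ref{eqn:BX}) gives
\[
s_1+2u+2h\leq M+2\delta+3s_2 .
\]
By (\ref{eqn:uv}) and (\ref{eqn:t1}), the left side is at least $3v-\delta$, and $s_2\leq 2v-1$. Therefore
\[
3\leq 3v+3\delta+M\leq 4M+6\delta,
\]
which is $10M+6R\geq15$.

For the second inequality, put $X'=X_{ACB}$. Let $Y_C$ be the common part of $X$ and $C$, and let $Y_B$ be that of $X'$ and $B$. We start as in the proof of $M+R\geq2$ in \cite{TianNote}, but keep a term that is discarded there:
\begin{align*}
2+2\delta&\geq H(Z_1,X|A)+H(Z_1,X'|A)\\
&\geq s_1+H(X,X'|A)\\
&\stackrel{(a)}{=} 2+I(Z_2;X,X'|A)\\
&\stackrel{(b)}{\geq} 2+I(Z_2;Y_B,Y_C).
\end{align*}
Here (a) holds because $(Z_2,X,X')$ determines $B$ and $C$. Step (b) holds because $(Y_B,Y_C)$ is a function of $(X,X')$ and is independent of $A$.

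Let $m=H(Z_2)$ and $\kappa=I(C;Z_2|X)=I(B;Z_2|X')$. User $2$ decodes $B$ from $X$ and $C$ from $X'$. Moreover, $I(C;X|Y_C)=I(B;X'|Y_B)=0$. Hence
\begin{align*}
I(Z_2;C|B,Y_C)&\leq I(C;Z_2,B,X|Y_C)=\kappa,\\
I(Z_2;B|Y_B,Y_C)&\leq I(B;Z_2,C,X'|Y_B)=\kappa .
\end{align*}
By the chain rule,
\[
m-s_2=I(Z_2;B,C)\leq I(Z_2;Y_B,Y_C)+2\kappa\leq 2\delta+2\kappa .
\]
Since $(Z_3,X)$ determines $C$, we also have
\[
\kappa\leq I(Z_3;Z_2|X)=H(Z_2|X)+H(Z_3,X)-(2+v)\leq m+\delta-v .
\]
The last two displays and (\ref{eqn:uv}) give $1\leq 2v-s_2\leq m+4\delta\leq M+4\delta$, which is $5M+4R\geq9$.
\end{proof}

\section{Conclusion}

For $N=K=3$, the outer bound for arbitrary codes has been improved on the whole interval $13/21<M<1$, and the bound $M+R\geq2$ is now known to be attained at a single point. Under linear delivery with exact decoding, nonlinear placement brings no gain over the linear codes of \cite{CaoXu}. We have not determined the unrestricted tradeoff: it remains open whether codes with nonlinear delivery can violate (\ref{eqn:linear}), and Theorem \ref{thm:main} gives no improvement for $1/2<M\leq 13/21$.

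\end{document}
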